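# A SHORT CONVERGENCE PROOF FOR THE $\ell^1$-PENALTY SCHEME IN $L^2$-TRACKING CONTROL OF THE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Hintermüller, Löbhard and Tber for the $\ell^1$-penalty scheme in the $L^2$-tracking setting. The theorem states that first order points of the penalized problems, with bounded controls and bounded complementarity gaps, converge along a subsequence to a solution of a C-stationarity system in integrated form. The primal variables converge strongly and the multipliers weakly. The proof writes the multipliers as the rescaled difference of two exactly complementary pairs, so that the gap never has to be estimated. It is also shown that both boundedness hypotheses are automatic for convex objectives that are bounded from below, and that the multipliers need not converge strongly.

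*Mathematics Subject Classification.* 49J40, 49K21, 90C33.

*Key words and phrases.* obstacle problem, optimal control, penalty method, C-stationarity, monotonicity.

## 1. INTRODUCTION

This note concerns the optimal control problem

$$
\begin{aligned}
&\text{(1a)}\quad \text{Minimize } j(y)+\tfrac{\nu}{2}\|u\|_{L^2(\Omega)}^2\\
&\text{(1b)}\quad \text{over } (y,u,\xi)\in H_0^1(\Omega)\times U_{ad}\times H^{-1}(\Omega)\\
&\text{(1c)}\quad \text{subject to } Ay-u-\xi=f,\quad y\ge0,\quad \xi\ge0,\quad \langle\xi,y\rangle=0,
\end{aligned}
$$

in which (1c) is the obstacle problem for a coercive operator $A$. Standard constraint qualifications fail because of the last equation in (1c), and several notions of stationarity are in use. See [13] for finite dimensions and [7, 12, 15] for function space.

One way to remove this equation is to add a large multiple $\gamma\langle\xi,y\rangle$ of the *complementarity gap* to the objective. In finite dimensions this method is analyzed in [2, 9]. Hintermüller, Löbhard and Tber [8] carried it over to problem (1). Their main convergence result, [8, Cor. 2.8 and Thm. 2.9], identifies the limits of first order points as $\gamma\to\infty$.

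The proof in [8], which is the only one known to us, is organized around the gap. It shows that the gap is lower semicontinuous along weakly convergent sequences satisfying the state equation. It then shows that a vanishing gap turns weak into strong convergence. Finally, it proves that the gap is $O(\gamma^{-2})$ and derives the orthogonality relations for the multipliers from this rate.

The proof below needs none of these three steps. Although $y$ and $\xi$ need not be complementary to each other, the first order system supplies an exactly complementary partner for each of them. The multipliers are $\gamma$ times the difference of the two resulting pairs. Comparing the two pairs gives the sign and orthogonality conditions. Comparing pairs for different values of $\gamma$ gives a Cauchy sequence, and hence strong convergence and feasibility at once.

From [8] we keep the definition of the multipliers, the energy tests for the state and the adjoint state, and the use of lower semicontinuity for the final sign condition. The Cauchy estimate is the classical stability estimate for variational inequalities [11]. Reading penalty multipliers as difference quotients is a familiar idea in bilevel optimization [10, 14]. The closest instance we know is [3, Lemma 3.2]. There, for a regularized gap function in finite dimensions, the multipliers are rescaled differences between an iterate and its proximal points. Our observation is that the first order system of the unregularized scheme already has such a structure.

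Section 2.1 introduces the two pairs, and Section 2.2 proves the theorem. The remaining material is not needed for that proof. Section 2.3 treats convex objectives and the strong stationarity of feasible first order points. Section 3 shows that the mode of convergence cannot be improved, and comments on the separate point tracking scheme of [8], which is not covered here.

**Notation.** We write $V=H_0^1(\Omega)$ and $V^*=H^{-1}(\Omega)$, with norms $\|\cdot\|$ and $\|\cdot\|_*$ and pairing $\langle\cdot,\cdot\rangle$. The scalar product of $L^2(\Omega)$ is $(\cdot,\cdot)$. We set

$$
K=\{v\in V\mid v\ge0\text{ a.e.}\},\qquad K^+=\{\zeta\in V^*\mid \langle\zeta,v\rangle\ge0\ \text{ for all } v\in K\}.
$$

The set of *complementary pairs* is

$$
\mathcal C=\{(v,\zeta)\in K\times K^+\mid\langle\zeta,v\rangle=0\}.
$$

It is closed in $V\times V^*$, and it is invariant under multiplication of either component by a positive number.

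## 2. THE $L^2$-TRACKING PROBLEM

The following hypotheses are in force throughout this section.

**Assumption 2.1.** The set $\Omega\subset\mathbb R^n$ is open and bounded. The operator $A:V\to V^*$ is linear and bounded, and $\langle Av,v\rangle\ge\alpha\|v\|^2$ for some $\alpha>0$ and all $v\in V$. The functional $j:L^2(\Omega)\to\mathbb R$ is continuously Fréchet differentiable. The set $U_{ad}\subset L^2(\Omega)$ is nonempty, closed and convex, $f\in L^2(\Omega)$, and $\nu>0$.

For $\nu>0$, which the first order system of [8] presupposes, these hypotheses are implied by [8, Assumption 2.1]. For $\nu=0$ see Remark 2.4. Symmetry of $A$ is not required. Recall that the embeddings $V\subset L^2(\Omega)\subset V^*$ are compact.

### 2.1. The Penalty Scheme and its Two Complementary Pairs

For $\gamma>0$, the auxiliary problem is

$$
\begin{aligned}
&\text{Minimize } j(y)+\tfrac\nu2\|u\|_{L^2(\Omega)}^2+\gamma\langle\xi,y\rangle\\
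&\text{over }(y,u,\xi)\in K\times U_{ad}\times K^+\ \text{ subject to } Ay-u-\xi=f.
\end{aligned}\tag{2}
$$

As in [8, (10)], we call $(y,u,\xi)$ a *first order point* of (2) with multipliers $(p,\vartheta,\tau)\in V\times V^*\times V$ if

$$
\begin{aligned}
&\text{(3a)}\quad Ay-u-\xi=f,\\
&\text{(3b)}\quad A^*p+j'(y)+\gamma\xi-\vartheta=0,\\
&\text{(3c)}\quad u=\operatorname{Proj}_{U_{ad}}(p/\nu),\\
&\text{(3d)}\quad \gamma y-p-\tau=0,\\
&\text{(3e)}\quad (y,\vartheta)\in\mathcal C,\qquad(\tau,\xi)\in\mathcal C.
\end{aligned}
$$

We put $\lambda=\vartheta-\gamma\xi$ and $\mu=\tau-\gamma y$. Then (3d) and (3b) read

$$
\mu=-p,\qquad \lambda=j'(y)-A^*\mu.\tag{4}
$$

**Lemma 2.2.** *Any two pairs $(z,\xi),(y,\eta)\in\mathcal C$ satisfy*

$$
\langle\eta-\xi,y\rangle=\langle\xi,z-y\rangle\le0\le\langle\eta,z-y\rangle.\tag{5}
$$

*In particular, $\langle\eta-\xi,z-y\rangle\ge0$.*

*Proof.* The first two pairings equal $-\langle\xi,y\rangle$, and the third equals $\langle\eta,z\rangle$. $\square$

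Given a first order point, set $z=\tau/\gamma$ and $\eta=\vartheta/\gamma$. By (3e),

$$
(z,\xi),\,(y,\eta)\in\mathcal C,\qquad \mu=\gamma(z-y),\qquad\lambda=\gamma(\eta-\xi).\tag{6}
$$

Multiplying (5) by $\gamma$ therefore gives

$$
\langle\lambda,y\rangle=\langle\xi,\mu\rangle\le0\le\langle\eta,\mu\rangle.\tag{7}
$$

The last assertion of the lemma gives $\langle\lambda,\mu\rangle\ge0$, which by (4) means

$$
\langle A\mu,\mu\rangle\le(j'(y),\mu).\tag{8}
$$

### 2.2. Limiting Stationarity

The following is the result of [8, Cor. 2.8 and Thm. 2.9].

**Theorem 2.3.** *Let Assumption 2.1 hold and let $0<\gamma_k\to\infty$. For each $k$, let $(y_k,u_k,\xi_k,p_k,\vartheta_k,\tau_k)$ satisfy (3) with $\gamma=\gamma_k$, and set $\lambda_k=\vartheta_k-\gamma_k\xi_k$ and $\mu_k=\tau_k-\gamma_ky_k$. Suppose that $\|u_k\|_{L^2(\Omega)}$ and $\langle\xi_k,y_k\rangle$ are bounded. Then, along a subsequence,*

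$$
\begin{aligned}
&y_k\to y^*\ \text{in }V,&&u_k\to u^*\ \text{in }L^2(\Omega),&&\xi_k\to\xi^*\ \text{in }V^*,\\
&p_k\rightharpoonup p^*\ \text{in }V,&&\mu_k\rightharpoonup\mu^*\ \text{in }V,&&\lambda_k\rightharpoonup\lambda^*\ \text{in }V^*,
\end{aligned}
$$

*and the limit satisfies*

$$
\begin{aligned}
&\text{(9a)}\quad Ay^*-u^*-\xi^*=f,\qquad (y^*,\xi^*)\in\mathcal C,\\
&\text{(9b)}\quad A^*p^*+j'(y^*)-\lambda^*=0,\\
&\text{(9c)}\quad u^*=\operatorname{Proj}_{U_{ad}}(p^*/\nu),\qquad \mu^*=-p^*,\\
&\text{(9d)}\quad \langle\lambda^*,y^*\rangle=0,\qquad\langle\xi^*,\mu^*\rangle=0,\qquad\langle\lambda^*,\mu^*\rangle\ge0.
\end{aligned}
$$

*Proof.* Let $z_k=\tau_k/\gamma_k$ and $\eta_k=\vartheta_k/\gamma_k$.

*Step 1: The two pairs approach each other.* Testing (3a) with $y_k$ gives

$$
\alpha\|y_k\|^2\le(u_k+f,y_k)+\langle\xi_k,y_k\rangle,
$$

so $(y_k)$ is bounded in $V$. It thus lies in a compact subset of $L^2(\Omega)$, on which the continuous map $j'$ is bounded. Now (8) bounds $(\mu_k)$ in $V$, and (4) bounds $(\lambda_k)$ in $V^*$. By (6),

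$$
z_k-y_k\to0\ \text{ in }V,\qquad\eta_k-\xi_k\to0\ \text{ in }V^*.\tag{10}
$$

Pass to a subsequence with $\mu_k\rightharpoonup\mu^*$ in $V$. Then $p_k$ converges to $p^*:=-\mu^*$ weakly in $V$ and strongly in $L^2(\Omega)$. By (3c), $u_k\to u^*:=\operatorname{Proj}_{U_{ad}}(p^*/\nu)$ in $L^2(\Omega)$. This gives (9c).

*Step 2: The pairs converge.* By (3a) and (10),

$$
b_k:=Az_k-\xi_k=u_k+f+A(z_k-y_k)\to u^*+f\quad\text{in }V^*.
$$

Lemma 2.2, applied to $(z_k,\xi_k)$ and $(z_l,\xi_l)$, gives $\langle\xi_k-\xi_l,z_k-z_l\rangle\le0$. Hence

$$
\alpha\|z_k-z_l\|^2\le\langle b_k-b_l,z_k-z_l\rangle\le\|b_k-b_l\|_*\,\|z_k-z_l\|.
$$

So $(z_k)$ is a Cauchy sequence, with limit $y^*$ say, and $\xi_k=Az_k-b_k\to\xi^*:=Ay^*-u^*-f$. Since $\mathcal C$ is closed, (9a) holds. By (10), also $y_k\to y^*$ and $\eta_k\to\xi^*$.

*Step 3: The limit.* By (4), $\lambda_k\rightharpoonup\lambda^*:=j'(y^*)-A^*\mu^*$, which is (9b). Each pairing in (7) has one strongly and one weakly convergent factor. Therefore

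$$
\langle\lambda^*,y^*\rangle=\langle\xi^*,\mu^*\rangle\le0\le\langle\xi^*,\mu^*\rangle,
$$

and both pairings vanish. Finally, $v\mapsto\langle Av,v\rangle$ is convex and continuous, hence weakly lower semicontinuous. So (8) persists in the limit, where it reads $\langle\lambda^*,\mu^*\rangle\ge0$. $\square$

**Remark 2.4.** (i) For $\nu=0$, the projection formula has to be read as "$u\in U_{ad}$ and $(p,v-u)\le0$ for all $v\in U_{ad}$". The theorem then holds with weak convergence of the controls. Indeed, one extracts $u_k\rightharpoonup u^*\in U_{ad}$ in Step 1. The inequality passes to the limit because $p_k\to p^*$ in $L^2(\Omega)$, and Step 2 only uses $u_k\to u^*$ in $V^*$.

(ii) The decay rate of the gap from [8, Prop. 2.7] was not used, but it can be recovered. By (6),

$$
\gamma_k^2\langle\xi_k,y_k\rangle\le\gamma_k^2\big(\langle\xi_k,y_k\rangle+\langle\eta_k,z_k\rangle\big)=\langle\lambda_k,\mu_k\rangle,
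$$

and the right-hand side is bounded by Step 1.

### 2.3. Remarks on Convex Objectives and on Strong Stationarity

The next result applies in particular to $j(y)=\frac12\|y-y_d\|^2_{L^2(\Omega)}$.

**Proposition 2.5.** *In addition to Assumption 2.1, let $j$ be convex and bounded from below. Then there is a constant $C$, independent of $\gamma>0$, such that every first order point of (2) satisfies*

$$
\tfrac\nu2\|u\|_{L^2(\Omega)}^2+2\gamma\langle\xi,y\rangle\le C.
$$

*In particular, both boundedness hypotheses of Theorem 2.3 hold automatically.*

*Proof.* Fix $u_0\in U_{ad}$, and put $R=\|u_0+f\|_*/\alpha$ and $g=j'(y)$. By (6), $\langle\lambda,y\rangle=\langle\xi,\mu\rangle=-\gamma\langle\xi,y\rangle$. Together with (4) and (3a), this gives

$$
(g,y)=\langle Ay,\mu\rangle+\langle\lambda,y\rangle=-(u+f,p)-2\gamma\langle\xi,y\rangle.
$$

Moreover, (3c) implies $\nu(u,u-u_0)\le(p,u-u_0)$, and (8) implies $\alpha\|p\|\le\|g\|_*$. Choose $v\in V$ with $\|v\|\le R$ and $(g,v)=R\|g\|_*$. Using convexity in the last step, we obtain

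$$
\nu(u,u-u_0)+2\gamma\langle\xi,y\rangle\le-(u_0+f,p)-(g,y)\le(g,v-y)\le j(v)-j(y).
$$

The right-hand side is uniformly bounded from above, since $j$ is bounded from below and the ball $\{\|v\|\le R\}$ is relatively compact in $L^2(\Omega)$. It remains to note that $2(u,u-u_0)\ge\|u\|^2_{L^2(\Omega)}-\|u_0\|^2_{L^2(\Omega)}$. $\square$

For completeness we include the companion result [8, Thm. 2.12]. The argument condenses those of [8, 15] and contains no new idea. Elements of $V$ are identified with their quasi-continuous representatives, and "q.e." means "outside a set of capacity zero". We use two textbook facts, see [4, Sec. 6.4] and [1, Ch. 6].

- **(P1)** Elements of $K$ are nonnegative q.e. Every $\zeta\in K^+$ is a (completed) Radon measure that vanishes on sets of capacity zero, and $\langle\zeta,v\rangle=\int_\Omega v\,d\zeta$ for all $v\in V$.
- **(P2)** Quasi-continuous functions are finely continuous q.e. Any union of finely open sets agrees, up to capacity zero, with the union of a countable subfamily.

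For $(y,\xi)\in\mathcal C$, let $N$ be the union of all finely open $\xi$-null subsets of $\Omega$. The active, strongly active and biactive sets are

$$
\mathcal A=\{y=0\},\qquad\mathcal A_s=\mathcal A\setminus N,\qquad\mathcal B=\mathcal A\cap N.
$$

**Theorem 2.6.** *Under Assumption 2.1, let $(y,u,\xi)$ be a first order point of (2) with $\langle\xi,y\rangle=0$. Then it is strongly stationary. That is, $(y,u,\xi,p,\lambda,\mu)$ satisfies (9a)–(9c), and*

1. *$\langle\lambda,\phi\rangle=0$ for all $\phi\in V$ with $\phi=0$ q.e. on $\mathcal A$;*
2. *$\langle\lambda,\phi\rangle\ge0$ for all $\phi\in V$ with $\phi=0$ q.e. on $\mathcal A_s$ and $\phi\ge0$ q.e. on $\mathcal B$;*
3. *$\mu=0$ q.e. on $\mathcal A_s$ and $\mu\ge0$ q.e. on $\mathcal B$.*

*Proof.* Conditions (9a)–(9c) follow from (3), (4) and the hypothesis. By (P1), $\zeta(\{v>0\})=0$ whenever $(v,\zeta)\in\mathcal C$. This applies to $(y,\vartheta)$, $(y,\xi)$ and $(\tau,\xi)$. Also $\xi(N)=0$ by (P1) and (P2). Hence

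$$
\langle\lambda,\phi\rangle=\int_{\mathcal A}\phi\,d\vartheta-\gamma\int_{\mathcal A_s}\phi\,d\xi\qquad\text{for all }\phi\in V,
$$

which proves assertions 1 and 2. The fine interior of $\{\tau>0\}$ is $\xi$-null and so lies in $N$. By (P2), it contains quasi every point of $\{\tau>0\}$. Thus $\tau=0$ q.e. on $\mathcal A_s$. Since $\mu=\tau\ge0$ q.e. on $\mathcal A$, assertion 3 follows. $\square$

## 3. EXAMPLES

### 3.1. Weak Convergence of the Multipliers

Like Theorem 2.3, the argument for [8, Cor. 2.8] produces $p^*$, $\mu^*$ and $\lambda^*$ as weak limits. The following example, modeled on the correctors of Cioranescu and Murat [5], shows that strong convergence is false in general.

**Example 3.1.** Let $\Omega$ be the unit ball of $\mathbb R^3$, and take

$$
A=-\Delta,\quad f=0,\quad\nu=1,\quad U_{ad}=\{0\le u\le1\},\quad j(y)=\tfrac12\|y+30\|^2_{L^2(\Omega)}.
$$

Put $h(r)=r^{-1}+4r^2-3$ for $0<r\le\frac12$, and $h(r)=0$ for $r>\frac12$. Then $h$ is locally $C^{1,1}$ and $0\le h(r)\le r^{-1}$. Define

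$$
w(x)=1-|x|^2,\qquad v_k(x)=k^{-2}h\big(\operatorname{dist}(kx,\mathbb Z^3)\big),\qquad\tau_k=\max\{w-v_k,0\}.
$$

The function $\tau_k$ is Lipschitz and vanishes on $\partial\Omega$ and near the lattice $k^{-1}\mathbb Z^3$. In particular, $\tau_k\in K$. Away from the lattice, $\Delta(w-v_k)\ge-6-24$. Kato's inequality [6] states that $\Delta\max\{m,0\}\ge\chi_{\{m\ge0\}}\Delta m$ in distributions whenever $m,\Delta m\in L^1_{loc}$. It yields $\vartheta_k:=30+\Delta\tau_k\in K^+$. With $y_k=u_k=\xi_k=0$ and $p_k=-\tau_k$, system (3) therefore holds for any $\gamma_k>0$.

Since $|w-\tau_k|\le v_k$ and $\|v_k\|_{L^2(\Omega)}=O(k^{-2})$, we have $\tau_k\to w$ in $L^2(\Omega)$. Now consider the shells $2k^{-3}<r<3k^{-3}$, where $r=|x-a|$ and $a\in k^{-1}\mathbb Z^3$ satisfies $|a|<\frac12$. For large $k$ we have $v_k\le\frac12<w$ on these shells, and hence

$$
|\nabla(w-\tau_k)|=|\nabla v_k|=k^{-3}r^{-2}-8r\ge k^3/10.
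$$

The number of shells is of order $k^3$, and each has volume of order $k^{-9}$. Thus $\liminf_k\|w-\tau_k\|>0$. No subsequence of $\mu_k=-p_k=\tau_k$ converges strongly in $V$. Consequently, no subsequence of $\lambda_k=30+\Delta\tau_k$ converges strongly in $V^*$.

### 3.2. A Comment on Point Tracking

Section 3 of [8] studies a different auxiliary problem, for objectives involving point evaluations. We prove no convergence result for it. We only note that the $H_0^1$-convergence of the adjoint states asserted in Theorem 3.13 of the preprint [8] can fail, even in the weak sense.

**Example 3.2.** Let $\Omega$ be the unit disc in $\mathbb R^2$, with $A$, $f$, $\nu$ and $U_{ad}$ as in Example 3.1. In the notation of [8, Sec. 3], take the single tracking point $0$ with target value $-1$, the bound $\phi=1$, and $\delta(\gamma)=\gamma^{1/4}$. For $r_k\to0$ and $\gamma_k\to\infty$, set

$$
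y_k=u_k=\xi_k=0,\qquad\tau_k=-p_k=(-\Delta)^{-1}\big(|B_{r_k}(0)|^{-1}\chi_{B_{r_k}(0)}\big)\ge0.
$$

Then the first order system [8, (37)] and [8, Assumptions 3.1, 3.6 and 3.10] are satisfied. However, $-\Delta\tau_k$ converges in distributions to the Dirac measure at $0$, which does not belong to $H^{-1}(\Omega)$. So no subsequence of $(p_k)$ is bounded in $H_0^1(\Omega)$.

## REFERENCES

[1] D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory*. Springer, Berlin, 1996.

[2] M. Anitescu, P. Tseng, and S. J. Wright. Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties. *Math. Program.*, 110:337–371, 2007.

[3] X. Bai, S. Zeng, and J. Zhang. Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers. arXiv:2607.17772, 2026.

[4] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

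[5] D. Cioranescu and F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, pages 45–93. Birkhäuser, Boston, 1997.

[6] T. Kato. Schrödinger operators with singular potentials. *Israel J. Math.*, 13:135–148, 1972.

[7] M. Hintermüller and I. Kopacka. Mathematical programs with complementarity constraints in function space: C- and strong stationarity and a path-following algorithm. *SIAM J. Optim.*, 20:868–902, 2009.

[8] M. Hintermüller, C. Löbhard, and M. H. Tber. An $\ell^1$-penalty scheme for the optimal control of elliptic variational inequalities. Preprint 2014-24, Institut für Mathematik, Humboldt-Universität zu Berlin, 2014.

[9] X. M. Hu and D. Ralph. Convergence of a penalty method for mathematical programming with complementarity constraints. *J. Optim. Theory Appl.*, 123:365–390, 2004.

[10] J. Kwon, D. Kwon, S. Wright, and R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. arXiv:2309.01753, 2023.

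[11] J.-L. Lions and G. Stampacchia. Variational inequalities. *Comm. Pure Appl. Math.*, 20:493–519, 1967.

[12] F. Mignot and J.-P. Puel. Optimal control in some variational inequalities. *SIAM J. Control Optim.*, 22:466–476, 1984.

[13] H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Math. Oper. Res.*, 25:1–22, 2000.

[14] B. Scellier and Y. Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. *Front. Comput. Neurosci.*, 11:24, 2017.

[15] G. Wachsmuth. Strong stationarity for optimal control of the obstacle problem with control constraints. *SIAM J. Optim.*, 24:1914–1932, 2014.
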